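# An Approximation Scheme and a Critical-Load Law for Age of Synchronization in Broadcast Networks with Bounded Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station keeps $N$ users synchronized with $N$ Bernoulli sources. It sends one packet per slot over erasure links whose success probabilities are at least $1/B$. We prove that, for every fixed $B$, minimizing the average Age of Synchronization (AoS) has a polynomial-time approximation scheme, with no restriction on the update probabilities or the load. When $B$ is not fixed, time polynomial in the input size, $B$ and $1/\varepsilon$ suffices to find a policy whose AoS per user is at most $1+\varepsilon$ times the optimum plus $(2B/\varepsilon)^{O(1)}/N$. The usual bandwidth relaxation cannot certify such guarantees. We replace its constant price by a price that depends on the workload and solves a scalar differential equation. We also determine the exact limit of the optimal AoS per user when $B$ is fixed, the update probabilities are of order $1/N$, the empirical parameter distribution converges, and the load is $1+(\beta+o(1))/\sqrt N$. For identical users at load one with success probability $p$, the limit is $(2-p)/(4p)$, while the relaxation bound tends to zero.

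## I. Introduction

Caches, replicated databases and alarm systems hold copies of data that change at random times. A copy is harmless until its source changes, and it does growing damage afterwards. The Age of Synchronization [1] captures this: it is zero while the copy is current, and otherwise equals the time since the first change that the copy has missed.

Tang, Wang, Tang and Song [2] asked how a base station (BS) should share one unreliable broadcast channel to minimize the average AoS. They gave a lower bound from a relaxed bandwidth constraint, a Markov decision process (MDP) solution of size exponential in $N$, and a Whittle index heuristic evaluated by simulation. Their work leaves open whether the optimum can be approached without exponential computation, and what the optimum is.

For the Age of Information (AoI), guarantees are usually proved against the relaxation [3]. Whittle's policy is asymptotically optimal under additional conditions when the number of channels grows in proportion to $N$ [4], [5]. Recent work computes indices for richer freshness models [6], [7]. The deterministic data broadcast problem has an approximation scheme [8].

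AoS has a difficulty of its own. A synchronized user needs no bandwidth, so the network has an offered load $\rho=\sum_n\lambda_n/p_n$, where $\lambda_n$ and $p_n$ are the update and success probabilities. Near $\rho=1$, random congestion can account for almost all of the AoS, and the relaxation does not see it.

Our starting idea comes from queueing theory. A desynchronized user generates no further work, which affects the workload as abandonment would. Heavy-traffic scheduling with convex delay costs is treated in [9]. For queues with abandonment, workload-dependent priorities were derived from one-dimensional Bellman equations in [10], [11], and proved asymptotically optimal for linear costs in [12]. Those works treat a fixed number of classes in a heavy-traffic limit. We need long-run guarantees that are uniform over networks whose users may all differ, with update probabilities on arbitrarily many scales. We also borrow virtual queues [13], exponential drift bounds [14] and Taylor expansion of value functions [15].

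With $B=1/\min_np_n$, the contributions are as follows.

- We construct policies driven by a single counter, together with matching lower bounds. For every network they give total AoS at most $\max\{(1+\varepsilon)\,\mathrm{optimum},(2B/\varepsilon)^{O(1)}\}$ in time polynomial in the input size, $B$ and $1/\varepsilon$ (Theorem 2).
- For fixed $B$, we obtain a polynomial-time approximation scheme for the problem of [2] at every load (Theorem 3). To our knowledge, no $(1+\varepsilon)$-guarantee was known for this model.
- For fixed $B$ and update probabilities of order $1/N$, we find the exact limit of the optimal AoS in the critical window around $\rho=1$ (Theorem 4).

Section II gives the model and the relaxation. Section III introduces the policies, and Section IV chooses their parameters. Section V completes the approximation scheme, Section VI treats critical load, and Section VII concludes. Longer proofs are in the appendices.

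*Notations:* Vectors are bold, $x^+=\max\{x,0\}$, and $\Delta Z(t)=Z(t+1)-Z(t)$. The expectation given the history before slot $t$ is $\mathbb E_t$, and $\|\cdot\|_k$ is the $L^k$ norm. We write $\langle f\rangle=\lim T^{-1}\sum_{t<T}\mathbb Ef(t)$, taken along horizons on which the cost of the policy is attained and all averages in use converge. Constants in $O(\cdot)$ are absolute, except in Appendix E.

## II. System Overview

### A. Network Model

We use the model of [2]. In slot $t=0,1,\dots$, source $n$ changes if $\Lambda_n(t)=1$, which has probability $\lambda_n\in(0,1]$. The BS sends at most one packet per slot, carrying the content of one source at the start of that slot. A packet for user $n$ arrives with probability $p_n\in(0,1]$ and is acknowledged at once. All changes and channel outcomes are independent. Put $b_n=1/p_n\le B$.

User $n$ is *stale* if its AoS $s_n(t)$ is positive. Let $\chi_n(t)=1$ if the user is stale and receives nothing in slot $t$, and $\chi_n(t)=0$ otherwise. Then $s_n(0)=0$ and
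$$s_n(t+1)=\chi_n(t)(s_n(t)+1)+(1-\chi_n(t))\Lambda_n(t).\tag{1}$$

### B. Problem Formulation

The total AoS of a policy and its optimum are
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\mathbb E_\pi s_n(t),\qquad J^*=\inf_\pi J(\pi).$$
The objective of [2] is $J(\pi)/N$. Policies may randomize and use the whole past. This gives no advantage over observing only the ages, since changes and acknowledgments that do not affect (1) can be replaced by private coin flips.

### C. Lower Bound by Relaxation

Suppose that user $n$ waits $\tau_n\ge0$ slots whenever it becomes stale. Its delivery rate, waiting fraction and waiting cost are
$$\gamma_n=\frac{\lambda_n}{1+\lambda_n\tau_n},\qquad y_n=\gamma_n\tau_n,\qquad c_n=\frac{\gamma_n\tau_n^2}{2}.$$
Define the cost $c(\boldsymbol\tau)=\sum_nc_n$ and the excess load $d(\boldsymbol\tau)=\sum_nb_n\gamma_n-1$.

In the variable $y_n\in[0,1)$, the rate $\gamma_n=\lambda_n(1-y_n)$ is affine. The cost $c_n=y_n^2/(2\lambda_n(1-y_n))$ is strictly convex, with derivative $\tau_n+\lambda_n\tau_n^2/2$. Hence $c_n+Wb_n\gamma_n-\theta b_ny_n$ is minimized by the root $\tau_n(\theta,W)\ge0$ of
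$$\tau+\lambda_n\tau^2/2=b_n(\theta+\lambda_nW)^+,\tag{2}$$
and its minimum is $Wb_n\lambda_n-\lambda_n\tau^2/2$. For $\theta=0$, (2) is a continuous version of the threshold behind Whittle's index.

For $0\le\delta<1$ let
$$R(\delta)=\min\{c(\boldsymbol\tau):d(\boldsymbol\tau)\le-\delta\}.$$
This function is convex and nondecreasing, and it diverges as $\delta\to1$. The value $R(0)/N$ is the bound of [2] with lower-order terms removed. We need a version of that bound with time-varying thresholds.

**Lemma 1.** *Fix a policy of finite cost and a user $n$. Let $\tau_t\in[0,T_n]$ be determined by the history before slot $t$, where $T_n$ is an integer. Then*
$$\langle s_n\rangle\ge\Big\langle\chi_n\big(\tau_t+\tfrac{\lambda_n}2\tau_t^2\big)-\tfrac{\lambda_n}2\tau_t^2\Big\rangle-\big\langle\mathbf 1_{\{1\le s_n(t)\le T_n\}}|\tau_t-\tau_{t-s_n(t)}|\big\rangle.$$
*Moreover, let $\bar{\boldsymbol\tau}$ correspond to $y_n=\langle\chi_n\rangle$. Then $c(\bar{\boldsymbol\tau})\le J(\pi)$, and $-d(\bar{\boldsymbol\tau})$ is the fraction of slots in which no stale user is scheduled. In particular $J^*\ge R(0)$.*

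*Proof.* Consider a stale period caused by a change in slot $u$. Its slots with $\chi_n=1$ are $u+1,\dots,u+D$, and $s_n(u+j)=j$. In $\sum_{j\le D}(j-\tau_{u+j})$, drop the nonnegative terms with $j>T_n$. Replace $\tau_{u+j}$ by $\tau_u$ in the others, which costs the stated error. What remains is at least $-\tau_u^2/2$. A period starts in slot $u$ with conditional probability $\lambda_n(1-\chi_n(u))$. Summing over periods proves the inequality.

Maximizing over constant $\tau_t$ gives $y_n<1$ and $\langle s_n\rangle\ge c_n$. Stale periods of user $n$ start and end at rate $\gamma_n$, so they use a fraction $b_n\gamma_n$ of the slots. ∎

Define the *scale* of the network as the unique $L>1$ with
$$R(1/L)=L^2,\tag{3}$$
and let $\boldsymbol\tau^L$ attain $R(1/L)$. Taking $\tau_n=2NB$ shows that $L\le\max\{2,N\sqrt B\}$. By Cauchy–Schwarz,
$$\sum_nb_ny_n\le\sqrt{2Bc(\boldsymbol\tau)}\quad\text{whenever }d(\boldsymbol\tau)\le0.\tag{4}$$

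## III. Hold-and-Release Policies

### A. Scheduling Algorithm

A policy is specified by bounded functions $\tau_n(x)\ge0$ and a number $\delta>0$. The BS keeps a counter $Z$, initially zero, and a first-come-first-served queue of *jobs*, initially empty. It also keeps at most one *held* job per user. Let $\hat\tau_n(t)$ be the stamp of the held job of user $n$ if there is one, and $\tau_n(Z(t))$ otherwise. Let $\hat\gamma_n(t)$ be the corresponding rate.

**Algorithm 1 (slot $t$).**

1. If the queue is nonempty, send the newest content to the owner $n$ of its first job, and remove that job on success. Put $S(t)=b_n\mathbf 1_{\{\text{success}\}}$. If the queue is empty, idle and put $S(t)=1$.
2. If user $n$ has a held job, put $I_n(t)=b_n\hat\gamma_n(t)$.
3. If it has none and $\Lambda_n(t)=1$, create a job with stamp $\hat\tau_n(t)$. Round the stamp randomly to an adjacent integer $h$, preserving the mean. Put $I_n(t)=b_n(1-h\hat\gamma_n(t))$. The job is held in slots $t+1,\dots,t+h$ and then enters the queue. In all remaining cases $I_n(t)=0$.
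4. With $I=\sum_nI_n$, set $Z(t+1)=(Z(t)+I(t)-S(t)+\delta)^+$.

Each job pays its expected work $b_n$ into the counter in installments. The installments satisfy
$$0\le I_n\le b_n,\qquad\mathbb E_tI_n=b_n\hat\gamma_n,\qquad\mathbb E_t[I-S]=d(\hat{\boldsymbol\tau}(t)).\tag{5}$$
Here we used $\gamma_n(\tau_n+1)\le1$ and $\lambda_n(1-\gamma_n\tau_n)=\gamma_n$.

### B. Performance Bounds

Let $Q(t)$ be the sum of $b_n$ over queued jobs. Let $Y(t)$ be the sum of $b_n(1-h_n(t)\hat\gamma_n(t))$ over held jobs, where $h_n(t)$ counts the remaining held slots, including $t$. Put $e=Z-Y$ and $\zeta=I-S-d(\hat{\boldsymbol\tau})$.

**Lemma 2.** *Suppose $\sum_nb_n\sup_x\gamma_n(\tau_n(x))\le2$. Then:*

*(a)* $\sqrt{J(\pi)}\le\langle c(\hat{\boldsymbol\tau})\rangle^{1/2}+\langle Q^2\rangle^{1/2}+2$.

*(b)* $Q(t)\le1+e(t)+\max_{u\le t}\{-e(u)-\delta(t-u)\}$.

*(c) For $0<\kappa\le1$, the process $U_\kappa(t)=\max_{u\le t}\sum_{v=u}^{t-1}(\zeta(v)-\kappa)$ satisfies $\sup_t\mathbb Ee^{\kappa U_\kappa(t)/(6B)}=O(1)$.*

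**Lemma 3.** *Let $\boldsymbol\tau$ be constant, with $d(\boldsymbol\tau)\le-2\delta$ and $c=c(\boldsymbol\tau)$. With suitable initial held jobs,*
$$\sqrt{J(\pi)}\le\sqrt c+O\big(B/\delta+\delta B^3(1+c)^{3/4}\big).$$

Both lemmas are proved in Appendix A. Taking $\boldsymbol\tau^L$ and $\delta=1/(2L)$ gives a policy with
$$J(\pi)=O(B^2L^2+B^6L).\tag{6}$$

## IV. Workload-Dependent Pricing

Fix an integer $K\ge C_0B^{10}$, where $C_0$ is a large absolute constant. We write $f\lesssim g$ if $f\le K^ag$ for an absolute constant $a$, and $f=\tilde O(g)$ if $|f|\lesssim g$. Until Theorem 2 we assume $L\ge K^{a_0}$. The absolute constant $a_0$ is chosen last, so every factor $\tilde O(L^{-1/8})$ below is smaller than any required power of $1/K$.

### A. Two Regimes

Let $W_1=L^3/K^2$ and $\boldsymbol\tau^1=\boldsymbol\tau(0,W_1)$. Call the network *fluid* if $d(\boldsymbol\tau^1)\le-K/L$, and *critical* otherwise.

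**Lemma 4.** *In a fluid network, the constant holding times attaining $R(K/L)$ give $J(\pi)\le(1+O(B/K))J^*$.*

*Proof.* We have $R(K/L)\ge L^2>0$, so the constraint is tight. Its multiplier is at most $W_1$, since $d(\boldsymbol\tau(0,W))$ is strictly decreasing in $W$. Hence $R(K/L)\le R(0)+L^2/K$. Now use $R(0)\le\min\{J^*,L^2\}$ and Lemma 3 with $\delta=K/(2L)$. ∎

### B. Reduction to One Dimension

Assume now that the network is critical. Users with $\lambda_n\le L^{-3/2}$ are *slow* and form the set $\mathcal S$. The others are *fast* and form $\mathcal F$. Put
$$\mu_n=\min\{\lambda_n,L^{-3/2}\},\qquad\rho_{\mathcal S}=\sum_{\mathcal S}b_n\lambda_n,\qquad\sigma^2=\sum_{\mathcal S}\lambda_nb_n(2b_n-1).$$
For a workload $x\ge0$, a price $W\ge0$ and a small $\eta\in(0,1]$, define
$$H(x,W)=\min_{\boldsymbol\tau}\Big\{c+Wd+\eta L^3\sum_{\mathcal F}b_n\gamma_n+\frac1{2\eta}\Big(x-\sum_{\mathcal S}b_ny_n\Big)^2\Big\}.\tag{7}$$
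The last term makes the waiting users account for the workload $x$. The term before it keeps the holding times of fast users regular near $W=0$. The function $H$ is convex in $x$ and concave in $W$.

By (2), the unique minimizer is $\tau_n(\theta_n,W_n)$. Here $(\theta_n,W_n)=(\theta,W)$ for slow users and $(0,W+\eta L^3)$ for fast users. The second price $\theta$ solves
$$\eta\theta+\sum_{\mathcal S}b_ny_n=x.\tag{8}$$
Consequently $\partial_xH=\theta$, $\partial_WH=d$, and
$$H=\sum_n\big(W_nb_n\lambda_n-\lambda_n\tau_n^2/2\big)-W+\theta x-\eta\theta^2/2.\tag{9}$$

We work in the box $0\le x\le3KL$, $0\le W\le W_{\max}:=80K^2L^3$.

**Lemma 5.** *(a) We have*
$$\sum_n\mu_n^2\lesssim L^{-2},\quad\sum_n\mu_n^3\lesssim L^{-4},\quad|\mathcal F|\lesssim L^{1/2},\quad\rho_{\mathcal S}=1+\tilde O(1/L),\quad\tfrac12\le\sigma^2\le4B.$$
*If $c(\boldsymbol\tau)\lesssim L^2$, then $\sum_{\mathcal S}b_n\lambda_ny_n\lesssim1/L$. If also $d(\boldsymbol\tau)\le0$, then $|d|+\sum_{\mathcal F}b_n\gamma_n\lesssim1/L$.*

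*For $\eta=K^{-a}$ with a suitable absolute $a$, the following also hold.*

*(b) On the box, $|\eta\theta|\le L/K$, $H=\tilde O(L^2)$, $\partial_xH=\tilde O(L)$ and $\partial_WH=\tilde O(1/L)$. Every $\boldsymbol\tau$ with $c\le KL^2$ and $d\le0$ has $\eta L^3\sum_{\mathcal F}b_n\gamma_n\le L^2/(2K)$.*

*(c) $H(x,0)$ is nondecreasing and at least $x^2/(8B)$. On the box, $H(x,W)\le3L^2+4x^2-W/L$ whenever $x\ge\sqrt{2B}L$.*

The proof is in Appendix B. We fix this $\eta$.

A *price curve* is a Lipschitz function $W:[0,\infty)\to[0,W_{\max}]$ with $W(0)=0$ and $|W'|\lesssim L^2$ that is constant on $[2KL,\infty)$. Put $\bar x=\min\{x,3KL\}$. Let $\bar H(x)$, $\theta(x)$ and $\tau_n(x)$ be the value, second price and minimizer of (7) at $(\bar x,W(x))$. Define
$$\Phi(x)=\tfrac12\sigma^2W'(x)+\bar H(x).$$
The next theorem shows that this scalar function controls the $N$-dimensional MDP from both sides.

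**Theorem 1.** *Consider a critical network with $L\ge K^{a_0}$, a price curve $W$, and a number $0\le J\le2KL^2$.*

*(i) If $W(2KL)=0$, $J\le KL^2$ and $\Phi\ge J$ almost everywhere, then $J^*\ge J-L^2/K$.*

*(ii) If $W(2KL)=W_{\max}$ and $\Phi\le J$ almost everywhere, then Algorithm 1 with $\tau_n(x)$ and $\delta=1/(160K^3L)$ satisfies*
$$\sqrt{J(\pi)}\le\sqrt{J+L^2/K}+O(L/K).$$

*Proof Sketch.* Holding times are $\tilde O(L^{3/2})$. During that time the workload moves by only $\tilde O(L^{3/4})$, while the prices vary on scale $L$. Each user therefore faces almost constant prices. The correlation between the price and the workload increments contributes $\sigma^2W'/2$. The complete proof is in Appendix C.

### C. Computing the Price Curve

**Algorithm 2 (test of a value $J\in[0,KL^2]$).** Follow Euler's polygon for
$$\tfrac12\sigma^2W'=J-H(x,W),\qquad W(0)=0.\tag{10}$$
Stop at the first point $x_1$ where the polygon reaches $W_{\max}$, is about to become negative, or has $x_1=2KL$. Report *high* if it reaches $W_{\max}$, and *low* otherwise.

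By Lemma 5(b), a step $L/K^{a}$ with a suitable absolute $a$ ensures $|\Phi-J|\le L^2/K$ on $[0,x_1]$.

**Lemma 6.** *A low outcome implies $J^*\ge J-3L^2/K$. A high outcome gives a policy with $\sqrt{J(\pi)}\le\sqrt{J+2L^2/K}+O(L/K)$.*

*Proof.* Suppose the polygon reaches $W_{\max}$, and extend it by that constant. Its last slope is positive, so $H(x_1,W_{\max})\le J+L^2/K$. Lemma 5(c) gives $H(3KL,W_{\max})<0$. Convexity in $x$ now gives $\Phi\le J+L^2/K$ almost everywhere. Apply Theorem 1(ii).

Suppose the polygon is about to become negative, and extend it by zero. Then $H(x_1,0)\ge J-L^2/K$, and $H(\cdot,0)$ is nondecreasing. Hence $\Phi\ge J-L^2/K$.

Otherwise $x_1=2KL$. Put $u=(x/(KL)-1)^+$, replace $W$ by $(1-u^4)W$, and extend by zero. For $x\ge KL$ we have $H(x,0)-J\ge K^2L^2/(16B)$, so $\Phi\ge J$ beyond $2KL$. On $[0,2KL]$, concavity in $W$ gives
$$\Phi\ge J-\frac{L^2}K+KL^2u^3\Big(\frac{Ku}{16B}-640B\Big).$$
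The last term is negative only for $u=O(B^2/K)$, and is then at least $-O(B^7L^2/K^2)$. Thus $\Phi\ge J-2L^2/K$.

In both low cases, Theorem 1(i) gives the claim, which is trivial if $J<2L^2/K$. ∎

**Lemma 7.** *In a critical network, $J^*\ge2^{-16}L^2/B^2$.*

*Proof.* By Lemma 1 we may assume $R(0)<L^2/2$. Convexity and (3) give $R(\delta)\ge\delta L^3/2$ for $\delta\ge1/L$. Hence every $\boldsymbol\tau$ satisfies $-d\le1/L+2c/L^3$. For $W\le L^3/4$ it follows that
$$H(x,W)\ge\tfrac12H(x,0)-W/L\ge x^2/(16B)-W/L.$$
Take $W(x)=\kappa L^2(\min\{x,L/4-x\})^+$ with $\kappa=2^{-12}B^{-2}$. For $x<L/8$ we get $\Phi\ge\kappa L^2/4-\kappa L^2/8$. For $x>L/8$ we get $\Phi\ge L^2/(1024B)-2B\kappa L^2-\kappa L^2/8$. Both bounds are at least $\kappa L^2/8$. Apply Theorem 1(i). ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every network and every $\varepsilon\in(0,1]$, some hold-and-release policy satisfies*
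$$J(\pi)\le\max\{(1+\varepsilon)J^*,\ (2B/\varepsilon)^C\}.$$
*For rational inputs, the policy can be constructed, and each slot executed, in time polynomial in the input size, $B$ and $1/\varepsilon$.*

*Proof.* Take $K=\lceil C_0B^{10}/\varepsilon\rceil$. If $L<K^{a_0}$, use (6). Otherwise, if the network is fluid, use Lemma 4.

If it is critical, test $J_i=iL^2/K$ for $i=0,\dots,K^2$. The last test is high, because a low outcome would contradict (6). By Lemma 6, the first high value satisfies $J_i\le J^*+4L^2/K$. By Lemmas 6 and 7, its policy costs at most $(1+O(B^2/K))J^*\le(1+\varepsilon)J^*$.

The tests evaluate $H$ at $K^{O(1)}$ points. The number $L$, the multipliers for $R$, and the root of (8) are found by monotone bisection. Polynomially many bits make the rounding errors negligible against the error terms above. Each slot needs one solution of (8) and $O(N)$ further operations. ∎

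## V. Approximation Scheme

Theorem 2 leaves the networks of bounded scale, which may still have arbitrarily many users. For these we solve an MDP over a bounded horizon.

**Theorem 3.** *Fix $B\ge1$ and $\varepsilon>0$. There is a polynomial-time algorithm that, given any network with rational $\lambda_n\in(0,1]$ and $p_n\in[1/B,1]$, constructs a policy with $J(\pi)\le(1+\varepsilon)J^*$. Each decision of the policy takes polynomial time.*

*Proof Sketch.* When $L$ is bounded, a bounded window rarely contains many changes, so only polynomially many histories matter. We alternate an optimal plan for such a window with a clean-up phase. The plan pays a cubic penalty for the stale users it leaves behind. A pigeonhole argument finds a window length at which this penalty is negligible. The complete proof is in Appendix D.

## VI. The Optimal AoS at Critical Load

Consider a sequence of networks with $N\to\infty$ and $\lambda_n=\ell_n/N$. Assume that:

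- the pairs $(\ell_n,b_n)$ lie in a fixed compact subset of $(0,\infty)\times[1,\infty)$;
- their empirical distribution converges to $\nu$;
- $\sqrt N(\rho-1)\to\beta\in\mathbb R$.

Put $\bar\sigma^2=\int\ell b(2b-1)\,d\nu$. For $x\ge0$ and $w\in\mathbb R$ define
$$\mathcal H(x,w)=\beta w+\max_{\vartheta\in\mathbb R}\Big\{\vartheta x-\frac12\int\ell b^2\big((\vartheta+\ell w)^+\big)^2d\nu\Big\}.$$

**Theorem 4.** *Let $w_j$ solve $\frac12\bar\sigma^2w'=j-\mathcal H(x,w)$ with $w(0)=0$. Under the three assumptions above,*
$$\lim_{N\to\infty}\frac{J^*}N=j^*:=\inf\{j:w_j(x)\ge0\text{ for all }x\ge0\},\qquad0<j^*<\infty.$$

The proof is in Appendix E.

**Corollary 1.** *Suppose also that $\ell$ is constant under $\nu$. Then*
$$j^*=\frac{\mathbb EX^2}{2\ell\int b^2d\nu},$$
*where $X\ge0$ has density proportional to $f(x)=\exp((2\beta x-\ell x^2)/\bar\sigma^2)$. In particular, if $p_n=p$ and $\lambda_n=p/N$, then*
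$$\frac{J^*}N\longrightarrow\frac{2-p}{4p}.$$

*Proof.* With $m=\ell\int b^2d\nu$, we have $\mathcal H=x^2/(2m)+(\beta-\ell x)w$. The equation becomes $\frac12\bar\sigma^2(fw)'=f\,(j-x^2/(2m))$. Its solution stays nonnegative exactly when $j\ge\mathbb EX^2/(2m)$. In the special case, $\beta=0$, $\ell=p$, $m=1/p$, $\bar\sigma^2=(2-p)/p$ and $\mathbb EX^2=\bar\sigma^2/(2p)$. ∎

In the special case, the rates $\gamma_n=\lambda_n$ are feasible in the relaxation of [2]. That bound is therefore at most $p/N$ per user, and it misses the optimum by a factor of order at least $N$.

## VII. Conclusions

When success probabilities are bounded below, the minimum AoS can be approached within any fixed relative error in polynomial time. Once the total AoS is large, one counter suffices to choose the holding times. Near critical load, the bandwidth price varies with this counter, and a second price allocates the waiting among users.

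The constants in the proofs are large and have not been optimized. In Theorem 3 the degree of the polynomial depends on $B$ and $\varepsilon$. We have not proved a purely multiplicative scheme that is uniform as $\min_np_n\to0$.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2(a).* Every source change either creates a job or occurs while a job of that user is held. Completing that job delivers the change. Hence $\sum_ns_n(t)$ is at most the total age of unfinished jobs.

A job with stamp $\tau$ that spends $D$ slots in the queue before the horizon contributes at most $(\tau+D+3/2)^2/2$. We bound the three parts per unit time.

- The installments of a job sum to $b_n$. By (5), the sum of $\tau^2/2$ over jobs therefore has rate $\langle\sum_nI_n\hat\tau_n^2/(2b_n)\rangle=\langle c(\hat{\boldsymbol\tau})\rangle$.
- The quantity $D^2/2$ is at most the sum, over the job's queued slots, of its remaining time in the queue. At time $t$ there are at most $Q(t)$ queued jobs, each with expected remaining time at most $Q(t)$. So the sum of $D^2/2$ has rate at most $\langle Q^2\rangle$.
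- Jobs are created at rate $\langle\sum_n\hat\gamma_n\rangle\le2$.

Minkowski's inequality gives (a).

*Lemma 2(b).* By construction, $\Delta(Q+Y)=I-S+\mathbf 1_{\{Q=0\}}$. Hence $\Delta(Q-e)\le\mathbf 1_{\{Q=0\}}-\delta$. Sum this from the last time $u\le t$ with $Q(u)=0$.

*Lemma 2(c).* Put $\alpha=\kappa/(6B)$. Given the past, $\zeta$ is a sum of independent centered terms bounded by $B$, with total variance at most $3B$. Thus $\mathbb E_te^{\pm\alpha\zeta}\le e^{3B\alpha^2}=e^{\alpha\kappa/2}$. Since $U_\kappa(t+1)=(U_\kappa(t)+\zeta(t)-\kappa)^+$,
$$\mathbb E_t\cosh(\alpha U_\kappa(t+1))\le e^{-\alpha\kappa/2}\cosh(\alpha U_\kappa(t))+O(\alpha\kappa).$$
Iterating proves (c). ∎

We will use the following maximal inequality twice. Suppose $\|\xi(u)\|_k\le z$ for all $u$, where $k\ge4$. For any $m>0$, bounding the maximum by a sum gives
$$\mathbb E\max_{j\ge0}\big((|\xi(t-j)|-m-\delta j)^+\big)^2\le z^k\sum_{j\ge0}(m+\delta j)^{2-k}\le z^k\big(m^{2-k}+m^{3-k}/\delta\big).\tag{11}$$

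*Lemma 3.* With constant $\boldsymbol\tau$, the residual holding times are independent finite Markov chains. Start them in stationarity using dummy held jobs. User $n$ then has a held job with probability $y_n$, so $\mathbb EY$ is constant and at most $\sqrt{2Bc}$ by (4). Bernstein's inequality gives $\|Y-\mathbb EY\|_6=O(z)$ with $z=B(1+c)^{1/4}$.

Also $Z\le U_\delta$, so $\|Z\|_2=O(B/\delta)$. Lemma 2(b) and (11), with $k=6$ and $m=1/\delta$, give $\|Q\|_2=O(B/\delta+z+\delta z^3)$. Since $z\le1/\delta+\delta z^3$, Lemma 2(a) finishes the proof. ∎

## Appendix B: Proof of Lemma 5

(a) The vector $\boldsymbol\tau^1$ minimizes $c+W_1d$. Comparison with $\boldsymbol\tau^L$ shows that this minimum is at most $L^2$. Criticality then gives $c(\boldsymbol\tau^1)\le2L^2$ and $|d(\boldsymbol\tau^1)|\le K^2/L$.

At $\boldsymbol\tau^1$, equation (2) gives
$$\gamma_n=\frac{\lambda_n}{\sqrt{1+2b_n\lambda_n^2W_1}},\qquad\tau_n=\frac{2b_n\lambda_nW_1}{1+\sqrt{1+2b_n\lambda_n^2W_1}}.$$
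Both increase with $\lambda_n$, and $2b_n\mu_n^2W_1\le1$. Hence $\gamma_n\ge\mu_n/2$ and $c_n\ge\mu_n^3W_1^2/16$. This yields $\sum\mu_n\le4$, $\sum\mu_n^3\lesssim L^{-4}$ and $|\mathcal F|\lesssim L^{1/2}$. Cauchy–Schwarz gives $\sum\mu_n^2\lesssim L^{-2}$.

For every $\boldsymbol\tau$, the bound $c_n\ge y_n^2/(2\lambda_n)$ and Cauchy–Schwarz give the first relation in
$$\sum_{\mathcal S}b_n\lambda_ny_n\lesssim\frac{\sqrt c}{L^2},\qquad d=\rho_{\mathcal S}-1-\sum_{\mathcal S}b_n\lambda_ny_n+\sum_{\mathcal F}b_n\gamma_n.\tag{12}$$
The second is an identity. At $\boldsymbol\tau^1$ the last sum is at most $B|\mathcal F|W_1^{-1/2}\lesssim1/L$. Hence $\rho_{\mathcal S}=1+\tilde O(1/L)$. The bounds on $\sigma^2$ follow, and the remaining claims follow from (12).

(b) For now, all constants are independent of $\eta\le1$. A common slow holding time $2x\le6KL$ gives $\sum_{\mathcal S}b_ny_n\ge x$, so some common value in $[0,2x]$ gives equality. Give the fast users holding time $L^{3/2}$. This choice has $c\lesssim L^2$, $d\lesssim1/L$ and $\sum_{\mathcal F}b_n\gamma_n\lesssim1/L$. Thus $H\lesssim L^2$ on the box.

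Conversely, (12) gives $c+Wd\ge c/2-K^{O(1)}L^2$ for every $\boldsymbol\tau$. Therefore $H=\tilde O(L^2)$, and the minimizer has $c\lesssim L^2$ and $|\eta\theta|\lesssim\sqrt\eta L$.

Now choose $\eta=K^{-a}$ small enough that $|\eta\theta|\le L/K$ and that, by (a), the last claim of (b) holds. From here on $1/\eta\lesssim1$, so $\theta=\tilde O(L)$. At the minimizer, fast users have $\gamma_n\le(2\eta L^3)^{-1/2}$. Then (12) gives $d=\tilde O(1/L)$.

(c) At $W=0$, a negative $\theta$ would force $y_n=0$ on $\mathcal S$, contradicting (8). So $\theta\ge0$ and $H(\cdot,0)$ is nondecreasing. With $z=\sum_{\mathcal S}b_ny_n$, Cauchy–Schwarz gives $c\ge z^2/(4B)$. Thus $H(x,0)\ge\min_z(z^2+(x-z)^2)/(4B)=x^2/(8B)$.

For the upper bound, add $u$ to every slow coordinate of $\boldsymbol\tau^L$. By (4) and continuity, some $u\in[0,2x]$ gives $z=x$. Rates only decrease, so $c\le2L^2+u^2$ and $d\le-1/L$. The fast-user term in (7) is at most $L^2$ by (b). ∎

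## Appendix C: Proof of Theorem 1

### 1) Regularity of the holding times

For a slow user, (2) shows that $\tau_n$ is nondecreasing and $B$-Lipschitz in $\theta+\lambda_nW$. Also $y_n$ is nondecreasing and $\lambda_n$-Lipschitz in $\tau_n$. So (8) gives
$$|\theta'(x)|\le\eta^{-1}\Big(1+B^2|W'|\sum_{\mathcal S}\lambda_n^2\Big)\lesssim1.$$
For a fast user, $\tau_n\lesssim L^{3/2}$ and $\partial\tau_n/\partial W=b_n\gamma_n\lesssim L^{-3/2}$.

Hence there are integers $T_n=\lceil K^a(L+\mu_nL^3)\rceil$, with $a$ absolute, such that $\tau_n(x)+1\le T_n$ and
$$\gamma_n\lesssim\mu_n,\qquad|\tau_n'|\lesssim\frac{T_n}L,\qquad|\gamma_n'|\lesssim\frac{\mu_n^2T_n}L,\qquad|c_n'|\lesssim\frac{\mu_nT_n^2}L.\tag{13}$$
Primes denote derivatives in $x$, and these vanish beyond $3KL$. Put $\bar T=\lceil2K^aL^{3/2}\rceil\ge\max_nT_n$. Lemma 5(a) gives
$$\sum\mu_nT_n\lesssim L,\quad\sum\mu_nT_n^2\lesssim L^2,\quad\sum\mu_n^2T_n\lesssim L^{-1},\quad\sum\mu_n^2T_n^2\lesssim L^{1/2}.\tag{14}$$
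Lemma 5(b) gives $|\bar H'|\lesssim L$.

### 2) An averaging lemma

The next lemma applies both to the real network, whose jobs are the stale users, and to the jobs of Algorithm 1. Let $A_n(t)$ indicate the creation of a job of user $n$. Let $S(t)$ be as in Algorithm 1, with $S(t)=1$ when no job is attempted. Define the martingale difference
$$M(t)=\sum_{\mathcal S}b_n(\Lambda_n(t)-\lambda_n)+1-S(t).$$

**Lemma 8.** *Let $Z\ge0$ be adapted, and write $\Delta Z=M+r$. Suppose that $Z(t)$ and the number of jobs have bounded expectations, and that*
$$\langle\text{number of jobs}\rangle\lesssim L,\qquad\Big\langle\sum_n|A_n-\Lambda_n\mathbf 1_{\{n\in\mathcal S\}}|\Big\rangle+\langle|r|\rangle\lesssim\frac1L,\qquad\langle|r|^3\rangle\lesssim1.$$
*Then $\omega(t)=\max_{(t-\bar T)^+\le u\le t}|Z(t)-Z(u)|$ satisfies $\langle\omega\rangle\lesssim L^{3/4}$. Moreover,*
$$\operatorname{ess\,inf}\Phi-\tilde O(L^{15/8})\le\langle\bar H(Z)-W(Z)\Delta Z\rangle\le\operatorname{ess\,sup}\Phi+\tilde O(L^{15/8}).$$

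*Proof.* We have $\mathbb E_t|M|^3\lesssim1$. Doob's inequality gives $\langle\omega\rangle\lesssim\sqrt{\bar T}+\bar T/L\lesssim L^{3/4}$.

Let $m=L^{7/8}$, $\widetilde W(x)=m^{-1}\int_x^{x+m}W$ and $\varphi=\widetilde W'$. Then $|\widetilde W-W|\lesssim L^2m$, $|\varphi|\lesssim L^2$ and $|\varphi'|\lesssim L^2/m$. A primitive of $\widetilde W$ grows at most linearly, so its average increment along $Z$ is zero. Taylor's formula gives
$$\langle\widetilde W(Z)\Delta Z+\tfrac12\varphi(Z)(\Delta Z)^2\rangle=\tilde O(L^2/m).$$
Replacing $\widetilde W$ by $W$ costs $\tilde O(L^2m\langle|r|\rangle)=\tilde O(L^{15/8})$. Since $\langle r^2\rangle\le(\langle|r|\rangle\langle|r|^3\rangle)^{1/2}\lesssim L^{-1/2}$, replacing $(\Delta Z)^2$ by $v(t)=\mathbb E_tM^2$ costs $\tilde O(L^{7/4})$.

We next replace $v$ by $\sigma^2$. Let $b(t)$ be the value $b_n$ of the attempted job, or $1$ if there is none. Then $v=\sum_{\mathcal S}b_n^2\lambda_n(1-\lambda_n)+b(t)-1$. If $G(t)$ is the sum of $b_n(b_n-1)$ over all jobs, then
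$$v-\sigma^2=-\sum_{\mathcal S}b_n^2\lambda_n^2-\mathbb E_t\Delta G+\mathbb E_t\sum_nb_n(b_n-1)(A_n-\Lambda_n\mathbf 1_{\{n\in\mathcal S\}}).$$
Average $\varphi(Z)(v-\sigma^2)$ over a window of length $\bar T$, and freeze $\varphi(Z)$ at the start of the window. Freezing costs $\tilde O(L^2\langle\omega\rangle/m)=\tilde O(L^{15/8})$. The increments of $G$ then telescope, leaving $\tilde O(L^2(\langle G\rangle/\bar T+1/L))=\tilde O(L^{3/2})$.

Thus $-\langle W(Z)\Delta Z\rangle=\frac12\sigma^2\langle\varphi(Z)\rangle+\tilde O(L^{15/8})$. Finally, $\frac12\sigma^2\varphi(x)+\bar H(x)$ equals the mean of $\Phi$ over $[x,x+m]$ up to $\tilde O(Lm)$. ∎

### 3) Proof of part (i)

Take any policy with $J(\pi)\le KL^2$, since the claim is trivial for the others. Let $X=\sum_nb_n\mathbf 1_{\{s_n>0\}}$. Call a slot idle if no stale user is scheduled. Here $A_n=(1-\chi_n)\Lambda_n$, and $\Delta X=M+r$ with
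$$r=\sum_nb_n(A_n-\Lambda_n\mathbf 1_{\{n\in\mathcal S\}})+\rho_{\mathcal S}-1+\mathbf 1_{\{\text{idle}\}}.$$

Lemmas 1 and 5(a) show that $\langle\sum_{\mathcal S}\lambda_n\chi_n\rangle$, $\langle\sum_{\mathcal F}A_n\rangle$ and the idle fraction are all $\tilde O(1/L)$. Also
$$\Big\langle\Big(\sum_{\mathcal F}A_n\Big)^3\Big\rangle\le|\mathcal F|^2\Big\langle\sum_{\mathcal F}A_n\Big\rangle\lesssim1.$$
By (4), the mean number of stale users is $\tilde O(L)$. So Lemma 8 applies with $Z=X$.

Use Lemma 1 with $\tau_t=\tau_n(X(t))$. By (13), the sum of its error terms is $\lesssim\langle\Psi\min\{1,\omega/L\}\rangle$, where
$$\Psi(t)=\sum_nT_n\mathbf 1_{\{\text{source }n\text{ changed in the last }T_n\text{ slots}\}}.$$
The summands are independent, and each indicator has mean $\lesssim\mu_nT_n$. So (14) gives $\|\Psi\|_2\lesssim L^2$. By Cauchy–Schwarz, the error is $\lesssim L^2\langle\omega/L\rangle^{1/2}\lesssim L^{15/8}$.

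By (2) and (9), the sum of the main terms in Lemma 1 is pointwise at least
$$\bar H(X)+\theta\Big(\sum_{\mathcal S}b_n\chi_n-\bar X\Big)-W(X)\Big(\sum_nb_n\lambda_n(1-\chi_n)-1\Big)-\eta L^3\sum_{\mathcal F}b_n\lambda_n(1-\chi_n).$$
We bound the last three terms in turn.

- We have $\sum_{\mathcal S}b_n\chi_n=X+\tilde O(L^{1/2})$. If $X>\bar X$, then $W(X)=0$ and $\theta\ge0$. So the second term is at least $-\tilde O(L^{3/2})$.
- Since $W\ge0$ and idling only increases $\Delta X$, the third term has average at least $-\langle W(X)\Delta X\rangle$.
- The fourth term has average at least $-L^2/(2K)$, by Lemma 5(b) applied to $\bar{\boldsymbol\tau}$.

Lemma 8 now gives $J(\pi)\ge J-L^2/(2K)-\tilde O(L^{15/8})\ge J-L^2/K$. ∎

### 4) Proof of part (ii)

*The counter moves slowly.* By (13), (14) and Lemma 5(b), $d(\hat{\boldsymbol\tau})=\tilde O(1/L)$ for every combination of stamps. In particular Lemma 2 applies. Reflection at zero enlarges oscillations by at most a constant factor, and $\mathbb E_t|\zeta|^{16}\lesssim1$. Burkholder's inequality therefore gives
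$$\|\omega(t)\|_{16}\lesssim\sqrt{\bar T}+\bar T/L\lesssim L^{3/4}.\tag{15}$$

*The counter rarely exceeds $3KL$.* At $x=2KL$, Lemma 5(c) gives $d\le H/W_{\max}\le-1/(2L)$. Beyond this point $W$ is constant, so $\theta$ and all holding times are nondecreasing. Thus, once $Z\ge2KL$ has held for more than $\bar T$ slots, $d(\hat{\boldsymbol\tau})+\delta\le-1/(4L)$. Summing from the last time with $Z<2KL$ gives
$$Z(t)\le2KL+\tilde O(L^{1/2})+U_{1/(4L)}(t).$$
By Lemma 2(c),
$$\|(Z-3KL)^+\|_2=O(BLe^{-K/(96B)})=O(L/K).\tag{16}$$

*The held work tracks the counter.* We claim that for $t\ge2\bar T$,
$$\Big\|Y(t)-\sum_{\mathcal S}b_ny_n(Z(t))\Big\|_{16}\lesssim L^{3/4}.\tag{17}$$
Three contributions to $Y$ have $L^{16}$ norm $\tilde O(L^{1/2})$ and can be discarded:

- the fast users;
- the slow users with two or more changes in the last $2T_n$ slots;
- the terms $b_nh_n\hat\gamma_n$ of slow users.

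The first bound follows from the size of $\mathcal F$. The other two contributions are dominated by sums of independent terms of size $\tilde O(1)$, with total mean $\lesssim\sum\mu_n^2T_n^2\lesssim L^{1/2}$.

For integers $0\le x\le3KL$ and $1\le w\le3KL+1$, put
$$\tau_n^\pm=\tau_n(x)\pm(2+K^{a'}wT_n/L),$$
clipped to $[0,T_n]$. Here $K^{a'}T_n/L$ is the Lipschitz bound in (13). Let $P^\pm(x,w)$ be the sum of $b_n$ over slow users whose source changed in the last $\lfloor\tau_n^\pm\rfloor$ slots. By (14),
$$\mathbb EP^\pm=\sum_{\mathcal S}b_ny_n(x)+\tilde O(w+L^{1/2}).$$
Bernstein's inequality gives $\|P^\pm-\mathbb EP^\pm\|_{16}\lesssim L^{1/2}$. The largest deviation over the $\tilde O(L^2)$ pairs $(x,w)$ therefore has norm $\tilde O(L^{5/8})$.

Now take $x=\lfloor\bar Z(t)\rfloor$ and $w=1+\lceil\min\{\omega(t),3KL\}\rceil$. Suppose a slow user has only one change in the last $2T_n$ slots, and that it lies in the last $T_n$ slots. No job of that user was held when the change occurred, so it created a job. That job's holding time lies in $[\tau_n^-,\tau_n^+]$. Hence $Y$ lies between $P^-$ and $P^+$, up to the discarded terms. Together with (15), this proves (17).

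*The queue is short.* By (8) and (17),
$$e(t)=(Z-3KL)^++\eta\theta(Z)+\xi(t),\qquad\|\xi(t)\|_{16}\lesssim L^{3/4}.$$
Insert this in Lemma 2(b). Times $u<2\bar T$ do not matter for large $t$, since $-e(u)\le NB$. Use (16), the bound $|\eta\theta|\le L/K$, and (11) with $k=16$ and $m=L/K$. The right side of (11) is $\tilde O(1)$. Therefore
$$\limsup_t\|Q(t)\|_2=O(L/K).\tag{18}$$

*The holding cost.* We first check the hypotheses of Lemma 8.

- Jobs of user $n$ are created at rate $\lesssim\mu_n$, and a job is held for a fraction $\lesssim\mu_nT_n$ of the time. With (14) and (18), this gives the conditions on the number of jobs and on $A_n$.
- Let $r_0\in[0,B]$ be the amount added by the reflection in step 4. Since $\langle\Delta Z\rangle=0$, we have $\langle r_0\rangle\lesssim1/L$.
- We have $r=I-\sum_{\mathcal S}b_n\Lambda_n+\rho_{\mathcal S}-1+\delta+r_0$ and $\langle|I-\sum_nb_nA_n|\rangle\lesssim\sum\mu_n^2T_n$. Hence $\langle|r|\rangle\lesssim1/L$.
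- The third absolute moments of $\Delta Z$ and $M$ are $\tilde O(1)$, so $\langle|r|^3\rangle\lesssim1$.

Reflection occurs only when $Z\le B$, where $W(Z)\lesssim L^2$. By (13) and (14),
$$|d(\hat{\boldsymbol\tau})-d(\boldsymbol\tau(Z))|\lesssim\omega/L^2,\qquad|c(\hat{\boldsymbol\tau})-c(\boldsymbol\tau(Z))|\lesssim L\omega.$$
At the minimizer of (7), $c\le\bar H-Wd$. So (5) gives
$$\langle c(\hat{\boldsymbol\tau})\rangle\le\langle\bar H(Z)-W(Z)\Delta Z\rangle+W_{\max}\delta+\tilde O(L^{7/4}).$$
Since $W_{\max}\delta=L^2/(2K)$, Lemma 8 bounds the right side by $J+L^2/K$. Lemma 2(a) and (18) complete the proof. ∎

## Appendix D: Proof of Theorem 3

Assume $\varepsilon\le1$, and let $L_0=K^{a_0}$ with $K$ as in Theorem 2. That proof gives ratio $1+\varepsilon$ when $L\ge L_0$, so assume $L<L_0$. Below, $C$ denotes constants depending only on $B$ and $L_0$.

*Preliminaries.* Put $\lambda=\sum_n\lambda_n$. By (1), $J^*\ge\lambda$. At $\boldsymbol\tau^L$, the users with $y_n\le1/2$ have total update probability at most $2$. Every other user has $c_n\ge1/4$. Hence $2\lambda\le q:=4+8L_0^2$.

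In this appendix, call a user *rare* if $\lambda_n\le\lambda_0:=1/(8L_0^4)$, and *frequent* otherwise. The number of frequent users is $N_f\le\lambda/\lambda_0\le C$. At $\boldsymbol\tau^L$, rare users have $y_n\le\sqrt{2\lambda_0}L_0=1/(2L_0)$. Their offered load is therefore at most
$$\frac{1-1/L_0}{1-1/(2L_0)}\le1-\frac1{2L_0}.\tag{19}$$

*A good horizon.* Let $k(t)$ be the number of stale users. For a constant $G$ fixed below, define
$$V_T=\min\mathbb E\Big[\sum_{t<T}\sum_ns_n(t)+Gk(T)^3\Big].$$
The minimum is over $T$-slot plans that start from zero ages and transmit only to stale users.

Take any policy $\pi$ of finite cost. At most one stale period ends per slot, so the remaining lengths of the current periods sum to at least $k^2/2$. Over a period, ages and remaining lengths have the same sum. Hence $\langle k^2\rangle\le2J(\pi)$.

A plan can imitate $\pi$ from time $t_0$, simulating its earlier history privately. By (1), the plan's ages are at most those of $\pi$. Its final number of stale users is also at most the number $\Gamma$ of changes in the window. Averaging over $t_0$ gives
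$$V_T\le TJ(\pi)+G\langle\min\{k,qT\}^3\rangle+G\,\mathbb E[\Gamma^3;\Gamma>qT].$$
For nondecreasing $g\ge0$, a sum of independent Bernoulli variables satisfies
$$\mathbb E[\Gamma g(\Gamma)]\le T\lambda\,\mathbb Eg(\Gamma+1).\tag{20}$$
With Chernoff's bound, this gives $\mathbb E[\Gamma^3;\Gamma>qT]\le C\lambda$ for all $T$.

Summing two geometric series gives $\sum_{T=2^i}\min\{k,qT\}^3/T\le4qk^2$. Hence some $T=2^i$ with $i_0\le i<2i_0$ satisfies
$$V_T/T\le(1+8qG/i_0)J(\pi)+CG\lambda2^{-i_0}.$$
Choose the constant $i_0$ large and take the infimum over $\pi$. One of these finitely many horizons then has
$$V_T\le(1+\varepsilon)TJ^*.\tag{21}$$

*Computing a plan.* The objective is at most $T^2\Gamma+G\Gamma^3$. By (20), histories with more than a constant number $\Gamma_0$ of changes contribute at most $\varepsilon\lambda$ under any plan. There are $N^{O(T+\Gamma_0)}$ other histories, up to a constant factor, and their probabilities have polynomial bit length. Backward induction minimizes the objective restricted to them. Choose the horizon with the smallest restricted value per slot. By (21), the resulting plan has full value $V\le(1+2\varepsilon)TJ^*$.

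*The policy.* Repeat the following frame.

1. Run the plan for $T$ slots on a copy of the network that ignores earlier changes.
2. Transmit to each frequent user until one success.
3. Serve stale rare users until none remains.

Steps 2 and 3 form the clean-up, of length $U$. This length is dominated by a busy period started by $k(T)+N_f$ geometric jobs and fed by the rare sources. By (19), the workload in that period is a random walk with uniformly negative drift and exponential tails. Hence $\mathbb EU^3\le C(\mathbb Ek(T)^3+N_f)$.

Each real stale period consists of at most one period of a copy, of length $D$, and $E$ extra slots. Distinct real periods use distinct periods of the copies. Extra slots arise in two ways.

- At most $U$ periods end during a clean-up, and each gains at most $U$ slots there.
- At most $N_f$ periods are in progress when a frame begins. Each gains at most the previous clean-up length plus the time until its source first changes in the new frame. That time is dominated by a geometric variable of mean $1/\lambda_0$.

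So, per frame, $\mathbb E\sum E^2\le C(\mathbb Ek(T)^3+N_f)$, with $C$ independent of $T$ and $G$. Moreover
$$\frac{(D+E)(D+E+1)}2\le(1+\varepsilon)\frac{D(D+1)}2+\frac{2E^2}\varepsilon.$$
Fix $G=2C/\varepsilon$. A frame lasts at least $T$ slots and has expected cost at most $(1+\varepsilon)V+GN_f$. Since $N_f\le J^*/\lambda_0$, a large enough $i_0$ gives $GN_f/T\le\varepsilon J^*$. The policy therefore costs $(1+O(\varepsilon))J^*$. Rescaling $\varepsilon$ finishes the proof. ∎

## Appendix E: Proof of Theorem 4

Constants here may depend on the compact parameter set and on $\beta$. Take $K=\lceil\log N\rceil$.

*Scaling.* Reducing the load by a small $z>0$ costs $\Theta(N^2z^2)$ in the relaxation. The lower bound is Cauchy–Schwarz, and equal values $y_n$ attain this order. So (3) gives $L=\Theta(\sqrt N)$. Also
$$d(\boldsymbol\tau^1)\ge\rho-1-W_1\sum_nb_n^2\lambda_n^3\ge-O(N^{-1/2}).$$
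For large $N$, the network is thus critical, $L\ge K^{a_0}$, and all users are slow. Moreover $\sigma^2\to\bar\sigma^2$. By (6) and Lemma 7, $J^*=\Theta(N)$.

By (8), $\theta$ maximizes the right side of (9). Substitute $\theta=\sqrt N\vartheta$ and $W=N^{3/2}w$. On compact sets, (2) gives $\tau_n=\sqrt N\,(b_n(\vartheta+\ell_nw)^++o(1))$, and the maximizing $\vartheta$ stays bounded. Since $\eta\to0$,
$$N^{-1}H(\sqrt Nx,N^{3/2}w)\to\mathcal H(x,w)$$
locally uniformly for $x,w\ge0$.

A maximizer in $\mathcal H$ satisfies $\int\ell b^2(\vartheta+\ell w)^+d\nu=x$. Hence
$$\beta-\ell_{\max}x\le\partial_w\mathcal H\le\beta-\ell_{\min}x,\tag{22}$$
where $\ell_{\min}$ and $\ell_{\max}$ bound the parameter set. So $w_j$ exists globally and is unique. The rescaled polygon of Algorithm 2 for $J=jN$ converges to $w_j$ on compact intervals, for as long as it runs. Note that $j^*\ge0$, since $w_j'(0)=2j/\bar\sigma^2$.

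*The case $0\le j<j^*$.* Here $w_j$ becomes negative, while the rescaled cap tends to infinity. The test is therefore low for large $N$. Lemma 6 gives $\liminf J^*/N\ge j$. In particular $j^*<\infty$.

*The case $j>j^*$.* Choose $j'<j$ with $w_{j'}\ge0$. By (22), the difference $D=w_j-w_{j'}$ is positive for $x>0$ and satisfies
$$\tfrac12\bar\sigma^2D'\ge j-j'+(\ell_{\min}x-\beta)D.$$
Thus $w_j>0$ on $(0,\infty)$, $w_j'(0)>0$, and $w_j(x)/x^2\to\infty$.

For large $N$, the unscaled polygon therefore reaches a point with $16BL\le x=O(L)$ and $W\ge8L(L^2+x^2)$. While the last inequality holds, Lemma 5(c) gives $W'\ge W/(4BL)$. This relative growth rate exceeds that of $L^2+x^2$, so the inequality persists. The polygon reaches $W_{\max}$ within a further distance $O(L\log K)$, which is before $2KL$. The test is high, and Lemma 6 gives $\limsup J^*/N\le j$.

Hence $J^*/N\to j^*$, and $j^*>0$ because $J^*=\Theta(N)$. ∎
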